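# Exact Super-Resolution of Positive Sources with Few Second-Order Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed atomic norm minimization certifies the locations of $p$ positive sources with one linear matrix inequality of dimension $p+1$. We determine the cost of reducing this dimension to two. Fix $p$ and a signal length of at least $p+2$. Suppose that the first $p+1$ samples are observed without noise and that the sources are separated by $\Delta=2^{-L}$. We show that second-order cone programming recovers every such signal exactly, with no grid assumption. As $L\to\infty$, the least number of cones in an exact relaxation is of order $L$ for two sources. Up to powers of $\log L$, it is $L^{3/2}$ for three sources and $L^2$ for every fixed $p\ge4$. The constructions use $2\times2$ matrix inequalities, while the lower bounds allow second-order cones of any dimension and any number of auxiliary variables.

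## I. Introduction

Super-resolution asks for the positions of point sources given a few of their Fourier coefficients. Atomic norm minimization answers this question by semidefinite programming [2], and for positive amplitudes it succeeds however close the sources are [3]. Its cost is governed by the dimension of a linear matrix inequality (LMI). Following earlier work on dimension reduction [4], [5], Ferreira Da Costa and Chi [1] showed that an LMI of dimension $p+1$ supports a dual certificate for any $p$ positive sources.

This dimension cannot be lowered if the sources may be arbitrarily close. Fawzi [6], Averkov [7] and Saunderson [8] showed that no finite number of smaller LMIs, or of second-order cones when $p\ge2$, can then supply all the certificates. These results leave room for much simpler programs at a prescribed resolution $\Delta=2^{-L}$. The Ramsey bounds in [7], [8] require only $\Omega(\log L)$ second-order cones.

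We determine the required number up to powers of $\log L$, for every fixed $p\geq 2$, when exactly the first $p+1$ samples are observed. It grows as $L$, $L^{3/2}$ and $L^2$ for two, three and four sources, and the exponent then stops growing. The results are asymptotic and noiseless, and the constants are not optimized.

Fine-grid methods [9] and continuous basis pursuit [10] also use linear or second-order constraints, but they approximate off-grid sources. For sources on an $n$-point grid, the closest results are formulations of cyclic polytopes with $O(\log n)^p$ linear inequalities [11], or with one LMI of dimension $O(p\log n)$ [12]. Our constructions build on the folding idea of [13], [11] and on the random separating families of [14]. Our lower bounds start from the factorization theorem of [15]. Unlike [6]–[8], they use the size of a certificate near its zeros as well as its zero pattern.

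## II. Problem Formulation and Background

Let $\boldsymbol a(\tau)=[1,e^{i2\pi\tau},\dots,e^{i2\pi(N-1)\tau}]^\top$, with $N\ge p+2$, and let

$$\boldsymbol x^\star=\sum_{k=1}^pc_k\boldsymbol a(\tau_k),\qquad c_k>0 .$$

The set $T=\{\tau_1,\dots,\tau_p\}$ is *$\Delta$-separated* if its points are at distance at least $\Delta$ on $\mathbb R/\mathbb Z$. We observe $\boldsymbol x^\star_\Omega$ for $\Omega=\{0,\dots,p\}$, the smallest observation set considered in [1].

A second-order cone has the form $\mathcal Q=\{(\alpha,x):|x|\le\alpha\}$, with $|\cdot|$ the Euclidean norm. A linear inequality counts as one such cone, and so does a $2\times2$ LMI. A *relaxation with $m$ cones* is a set

$$\mathcal K=\{\boldsymbol x\in\mathbb R\times\mathbb C^{N-1}:\ \exists\boldsymbol w,\ \ \mathcal L_0(\boldsymbol x,\boldsymbol w)=0,\ \ \mathcal L_b(\boldsymbol x,\boldsymbol w)\in\mathcal Q_b\ \ (1\le b\le m)\}$$

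that contains every $\boldsymbol a(\tau)$. The maps $\mathcal L_b$ are real-linear, and the dimensions of $\boldsymbol w$ and $\mathcal Q_b$ are unrestricted. The relaxation is *$\Delta$-tight* if $\boldsymbol x^\star$ is the unique solution of

$$\min\ x_0\quad\text{s.t.}\quad \boldsymbol x_\Omega=\boldsymbol x^\star_\Omega,\quad \boldsymbol x\in\mathcal K \tag{SOC-ANM}$$

whenever $T$ is $\Delta$-separated. Let $m_p(\Delta)$ be the least number of cones in a $\Delta$-tight relaxation.

Throughout, $L=\log_2(1/\Delta)$ is large. Constants $c,C>0$ depend only on $p$ and $N$, and $\Lambda$ denotes a factor $(\log L)^C$. All three may change from line to line.

## III. Main Results

Tightness is governed by the trigonometric polynomial

$$f_T(t)=\prod_{\tau\in T}\sin^2\pi(t-\tau).$$

**Lemma 1 (Dual certificate).** *If a $\Delta$-tight relaxation with $m$ cones exists, then there are $A_b(t),B_b(T)\in\mathcal Q_b$ such that*

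$$f_T(t)=\sum_{b=1}^m\langle A_b(t),B_b(T)\rangle \tag{1}$$

*for all $t$ and all $\Delta$-separated $T$. Conversely, (1) yields a $\Delta$-tight relaxation with at most $2Nm$ cones of the same dimensions.*

The proof is in Appendix A. For our $\Omega$, the compressed LMI of [1] involves no missing sample, so it provides the certificate but not the completion. The factor $2N$ pays for the completion.

**Theorem 2 (Number of cones).** *Fix $p\ge2$ and $N\ge p+2$, and let $\Omega=\{0,\dots,p\}$. For all sufficiently small $\Delta$,*

$$\begin{aligned}
cL&\le m_2(\Delta)\le CL,\\
L^{3/2}/\Lambda&\le m_3(\Delta)\le \Lambda L^{3/2},\\
L^2/\Lambda&\le m_p(\Delta)\le \Lambda L^2\qquad(p\ge4).
\end{aligned}$$

*The upper bounds use only $2\times2$ LMIs.*

The lower bounds are proved in Appendix B, and the upper bounds in Appendices C and D. The upper bounds remain valid if more samples are observed. The lower bounds are asserted only for the stated $\Omega$.

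The exponent $3/2$ comes from grouping the $L$ scales into windows of length $W$. Our construction spends about $LW$ cones on calculations within windows and about $L^2/W$ on pairs of windows. The lower bound shows that no relaxation substantially improves on the choice $W=\sqrt L$.

## IV. Application: Direction Finding in Sparse Arrays

Consider a linear array whose nonnegative sensor differences are exactly $0,\dots,p$. For incoherent sources and known noise variance, its exact covariance gives $\boldsymbol x^\star_\Omega$, with $c_k$ the source powers [1]. Theorem 2 therefore applies directly.

**Corollary 3.** *A relaxation that extends this covariance exactly to a uniform array of $N\ge p+2$ elements, for all $\Delta$-separated sets of $p$ sources, needs $m_p(\Delta)$ cones. This number is also sufficient.*

**Example 4.** The arrays $\{0,1,2\}$, $\{0,1,3\}$ and $\{0,1,4,6\}$ handle two, three and six sources. Up to factors $\Lambda$, they require $L$, $L^{3/2}$ and $L^2$ cones, respectively.

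## V. Conclusions

At a prescribed separation, exact super-resolution of a fixed number of positive sources needs only polylogarithmically many LMIs of dimension two. We have identified the exponent when the first $p+1$ samples are observed. The corresponding exponents for LMIs of dimension between $3$ and $p$ remain to be determined, as does the behavior of these programs in noise.

## Appendix

### A. Proof of Lemma 1

*Necessity.* The convex set $\mathcal K$ has nonempty interior. If $\boldsymbol x^\star_\Omega$ were interior to its projection, the feasible set would contain an interior point of $\mathcal K$. This contradicts uniqueness, since $N\ge p+2$ and $x_0$ is observed.

Hence some nonzero functional of $\boldsymbol x_\Omega$ is nonnegative on $\mathcal K$ and vanishes at $\boldsymbol x^\star$. On the atoms, it is a nonnegative trigonometric polynomial of degree at most $p$ with $p$ double zeros. It is therefore a positive multiple of $f_T$.

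As in [15], restrict to the smallest face of $\prod_b\mathcal Q_b$ containing all feasible values of $(\mathcal L_b)_b$. Slater's condition holds in its span. Each factor of this face is zero, a ray or a whole cone, and is self-dual in its span. Conic duality thus writes the functional as $\sum_b\langle\mathcal L_b,B_b(T)\rangle$ on feasible points. Evaluating at a fixed lift of each $\boldsymbol a(t)$ gives (1).

*Sufficiency.* Choose a basis $(g_k)$ of the real trigonometric polynomials of degree at most $N-1-p$, with $g_k\ge0$ and $\sum_kg_k=1$. Consider linear functionals $\mu$ on the span of the real coordinates of $\boldsymbol a$ and of all the $g_kA_b$. Put

$$\mathcal K=\{\mu(\boldsymbol a):\ \mu(g_kA_b)\in\mathcal Q_b\text{ for all }k,b\}.$$

Point evaluations show that $\mathcal K$ contains the atoms. At a feasible point of (SOC-ANM), the numbers $\mu(g_kf_T)$ are nonnegative and sum to $\mu(f_T)=0$. They all vanish, so $\mu(e^{i2\pi jt}f_T)=0$ for $0\le j\le N-1-p$. This recurrence also holds for $\boldsymbol x^\star$ and determines the missing samples. ∎

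### B. Proof of the Lower Bounds

#### 1) Reduction to distances

For nonzero $(\alpha,x),(\beta,y)\in\mathcal Q$, define the unit vectors

$$\psi=\big(x/\alpha,\sqrt{1-|x/\alpha|^2},0\big),\qquad \psi'=\big(-y/\beta,0,\sqrt{1-|y/\beta|^2}\big).$$

Then $\alpha\beta+\langle x,y\rangle=\frac12\alpha\beta|\psi-\psi'|^2$. For pairs consisting of a nonnegative weight and a unit direction, put $[(w,\psi),(w',\psi')]=ww'|\psi-\psi'|$. Equation (1) becomes

$$f_T(t)=\sum_b[\alpha_b(t),u_b(T)]^2,\qquad \alpha_b(t)=(w_b(t),\psi_b(t)).$$

The bracket inherits Ptolemy's inequality, $[a,b][c,d]\le[a,c][b,d]+[a,d][b,c]$.

For $t\notin T$, say that cone $b$ *serves* $(t,T)$ if its term is at least $f_T(t)/m$. Some cone always does. Its $u=u_b(T)$ satisfies

$$[\alpha_b(s),u]\le\sqrt m\,[\alpha_b(t),u]\prod_{\tau\in T}\left|\frac{\sin\pi(s-\tau)}{\sin\pi(t-\tau)}\right|\quad\text{for all }s. \tag{2}$$

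In particular, $u$ has direction $\psi_b(s)$ whenever $s\in T$ and $w_b(s)>0$.

**Lemma 5.** *Suppose that more than $2^{|\mathcal S|}+1$ points have positive weight in every cone of a set $\mathcal S$. Then there are distinct $t,t',t''$ among them such that no cone of $\mathcal S$ serves $(t,T)$ when $t',t''\in T$.*

*Proof.* Fix $t'$. Two other points $t,t''$ have the same set $\{b\in\mathcal S:\psi_b(\cdot)=\psi_b(t')\}$. For a serving cone, the direction of $u$ would be $\psi_b(t')=\psi_b(t'')=\psi_b(t)$. Its term at $t$ would then vanish. ∎

For $p=2$, take $\lfloor1/\Delta\rfloor$ equally spaced points and group them by $\{b:w_b(t)>0\}$. Lemma 5 gives $\lfloor1/\Delta\rfloor\le2^m(2^m+1)$. Thus $m\ge L/2-O(1)$.

#### 2) Few cones can serve two nearby sources

Now let $p\ge3$. We may assume $m\le L^2$. Put $\lambda=L^2$, and take a positive integer $W\le L/(20\log_2\lambda)$. Let $D=nW$ be the largest multiple of $W$ with $\lambda^{D+1}\le1/\Delta$, so that $D\asymp L/\log L$.

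The *leaves* $\sum_{i=1}^D\epsilon_i\lambda^{-i}$, with $\epsilon_i\in\{0,1\}$, are $\Delta$-separated. Two leaves that first differ at digit $i$ are at distance of order $\lambda^{-i}$. Let $t|\ell$ be the set of leaves sharing the first $\ell$ digits of $t$. Call $t_j=t|jW$ a *node of depth $j$*.

Put $\kappa=\lambda^W$ and $q=p+1$. For a fixed cone, write $\|u\|_v=\max_{s\in v}[\alpha(s),u]$. Given $\tau_1,\tau_2\in t_j$, the cone *survives at depth $j$* if some $u$ satisfies

$$[\alpha(t),u]=1,\qquad \|u\|_{t_{j-i}}\le\kappa^{q(i+1)},\qquad \|u\|_{(\tau_k)_{j+i}}\le\kappa^{q-i}\quad(k=1,2) \tag{3}$$

for all $i\ge0$ for which the respective nodes exist. If a set $T$ of leaves contains $\tau_1,\tau_2$ and misses $t_{j+1}$, then every serving cone survives, by (2).

To count survivors we use a maximal inequality, proved by the classical Doob–Garsia argument [16]. For a finite filtration, let $\mu^*(G)=\max_j\Pr(G\mid\mathcal F_j)$, replaced by zero if it is below $L^{-2}$.

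**Lemma 6.** *For disjoint events $G_i\subseteq G$ and any constant $B$, with probability at least $1-L^{-B}$,*

$$\sum_i\mu^*(G_i)\le C_B(\log L)^2\mu^*(G).$$

*Proof.* Fix a power of two $\theta\in[L^{-2},1]$. Let $X_j$ be the sum on the left computed from times up to $j$, stopping just before $\Pr(G\mid\mathcal F_\cdot)$ first exceeds $\theta$. This process is adapted and nondecreasing. Integrating Doob's weak inequality gives

$$\mathbb E[X_\infty-X_{j-1}\mid\mathcal F_j]\le H:=\theta(1+2\ln L).$$

Apply Markov's inequality at the first time that $X_j>x$. It gives $\Pr(X_\infty>x+2H)\le\frac12\Pr(X_\infty>x)$. Iterate $O_B(\log L)$ times and take a union bound over $\theta$. Finally choose $\theta$ with $\mu^*(G)\le\theta<2\mu^*(G)$. If $\mu^*(G)=0$, both sides vanish. ∎

**Lemma 7.** *Let $t$ be a uniform leaf. Let $(\mathcal F^1_j)$ and $(\mathcal F^2_j)$, $0\le j<n$, be filtrations on the leaves. Suppose both determine $t_j$ at time $j$, and $\mathcal F_j^1\subseteq\mathcal F_{j+1}^2$. Given $t$ and $j$, draw $\tau_1,\tau_2$ independently from the laws $\mu_{k,j}=\Pr(\cdot\mid\mathcal F_j^k)(t)$. Then, for each cone,*

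$$\sum_j\Pr(\text{the cone survives at depth }j)\le\Lambda.$$

*Proof.* **Epochs.** Call a node $v'\subseteq v$ *linked* to $v$ if $\|u'\|_{v'}\ge\kappa^{-q}\|u'\|_v>0$ for some $u'$. Any nested pair of nodes between them is then linked too.

Partition the tree into *epochs*, starting at the root. An epoch consists of its top node and all descendants linked to it. A child that leaves an epoch starts a new one.

If the cone survives at $j$, then $t_n$ is linked to $t_j$. Hence $t_j$ lies in one of the last two epochs along $t$. It suffices to prove that, with probability $1-L^{-1}$ over $t$, the conditional survival probabilities sum to at most $\Lambda$ in each epoch along $t$. We assume for now that each use of Lemma 6 succeeds. Discarding probabilities below $L^{-2}$ will cost $O(L^{-2})$ for each pair $(j,R)$ below, which is negligible.

Fix an epoch, and let $E(\tau)$ be the last depth at which $\tau$ lies in it. Let $R$ be the power of two with

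$$R\le\min_kE(\tau_k)-j+1<2R.$$

Fix a constant power of two $R_0\ge3q+3$. If $R<R_0$, some $E(\tau_k)$ lies in $[j,j+R_0)$. Lemma 6, applied to the events $\{E=d\}$, bounds this contribution by $\Lambda$.

Now fix $R\ge R_0$, and divide the depths of the epoch into consecutive groups of length $r=R/R_0$. Consider the group starting at $j^*$, and put $v=t_{j^*}$.

**Approximating $u$.** Given a witness $u$ of (3), put $\hat u=u/\|u\|_v$. Then

$$y_0:=[\alpha(t),\hat u]\ge\kappa^{-qr}.$$

Both nodes $x=(\tau_k)_{j^*+R-1}$ lie in the epoch, and $\|\hat u\|_x\le\eta:=\kappa^{q+r-R}$.

Define the pseudometric $\varrho(u,\tilde u)=\max_{s\in v}|[\alpha(s),u]-[\alpha(s),\tilde u]|$. We claim that, for $x$ linked to $v$,

$$\|u\|_v=\|\tilde u\|_v=1,\quad \|u\|_x,\|\tilde u\|_x\le\eta\quad\Longrightarrow\quad\varrho(u,\tilde u)\le4\eta\kappa^q. \tag{4}$$

Choose $u'$ with $\|u'\|_v=1$ and $s_0\in x$ with $[\alpha(s_0),u']\ge\kappa^{-q}$. Put $\gamma=\max_{s,s'\in v}[\alpha(s),\alpha(s')]$. Ptolemy's inequality gives $\gamma[u,u']\le2$ and $\gamma[\tilde u,u']\le2$. Applied to $[u,\tilde u][\alpha(s_0),u']$, it then gives $\gamma[u,\tilde u]\le4\eta\kappa^q$. Finally, apply it to $[\alpha(s),u][\alpha(s'),\tilde u]$, where $s'\in v$ makes the second factor one. This gives $[\alpha(s),u]\le[\alpha(s),\tilde u]+\gamma[u,\tilde u]$, and (4) follows by symmetry.

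For each node $x\subseteq v$ of the epoch at depth $j^*+R-1$, choose $u_x$ satisfying the conditions in (4), if one exists. We use the following result [17]. For $h>0$, a $k$-point pseudometric space has a random partition into parts of diameter $O(h\log(2k))$, in which any pair at distance at most $h$ stays together with probability at least $1/2$.

Apply this to the $u_x$ with $h=8\eta\kappa^q$. At the cost of a factor two, we need only count survivals in which $\tau_1,\tau_2$ belong to the same part $Z$, regarded as a set of leaves. Fix all the partitions and a representative $u_Z$ of each part. Our choice of $R_0$ gives

$$\varrho(\hat u,u_Z)\le\kappa^{2q+1+r-R}\le y_0/\kappa .$$

Round $[\alpha(t),u_Z]$ down to a power of two $y$. Only $O(L)$ values of $y$ are relevant. Let $S_{Z,y}(\tau)$ be the last depth $d$ with $\|u_Z\|_{\tau_d}\ge y$. By (3), this quantity is at most $2y_0/\kappa<y$ along $\tau_2$ at depth $j+q+1$. Hence $j\le S_{Z,y}(\tau_2)\le j+q$.

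**Summation.** One of $\tau_1,\tau_2$ lies in $G=\{j^*\le E<j^*+3R\}$. Let $(G_1,G_2)$ be either $(G,\text{all leaves})$ or $(\text{all leaves},G)$. For each choice, the group contributes at most

$$\sum_j\sum_Z\mu_{1,j}(Z\cap G_1)\;\mu_{2,j}\big(Z\cap G_2\cap\{j\le S_{Z,y}\le j+q\}\big). \tag{5}$$

Let $j_Z$ be the first time in the group at which the first factor reaches $L^{-2}$. Earlier terms are discarded. At $j_Z$, the second factor is at most $\mu_2^*(G_2)$. From time $j_Z+1$, apply Lemma 6 to the disjoint events $G_2\cap\{S_{Z,y}=d\}$, for every relevant $y$. The second factors then sum to at most $\Lambda\mu_2^*(G_2)$.

Applying Lemma 6 to the events $Z\cap G_1$ now bounds (5) by $\Lambda\mu_1^*(G_1)\mu_2^*(G_2)$. The sets $G$ for different groups form $O(1)$ disjoint families. One more application bounds the sum over groups by $\Lambda$. There are $O(\log L)$ values of $R$.

It remains to justify the simultaneous uses of Lemma 6. Each starts at a time when its events are known to the relevant filtration. In particular, $j_Z$ is known to $\mathcal F^2$ by time $j_Z+1$. Only $L^{O(1)}$ applications start along any path, since at most $L^2$ parts of a partition have mass at least $L^{-2}$ at a given time. A sufficiently large $B$ completes the proof. ∎

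#### 3) Four or more sources

Take $W=2$ and let both filtrations be generated by $t_j$. With probability $3/8$, the points $t,\tau_1,\tau_2$ lie in distinct nodes of depth $j+1$.

By Lemma 7 and Markov's inequality, there is a depth $j\ge n/2$ at which, with probability at least $1/4$, this happens and at most $m'=m\Lambda/n$ cones survive. Choose one such triple in each depth-$j$ node that contains one. At least

$$2^{D/2-2}(m+1)^{-m'} \tag{6}$$

of these triples have the same set $\mathcal S$ of survivors. Their points $t$ have positive weight in every cone of $\mathcal S$.

If (6) exceeds $p2^{m'}$, apply Lemma 5. Form $T$ from $t',t''$, the two sources accompanying $t$, and $p-4$ other points of the collection. No cone serves $(t,T)$, which is impossible. Hence $m'\ge cD/\log L$, and $m\ge L^2/\Lambda$.

#### 4) Three sources

Only one distant source is now available. We compensate by conditioning the choice of $\tau_2$.

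**Lists of cones.** Put $M_b(v)=\max_{s\in v}w_b(s)$. Let $\mathcal B_\ell(t)$ consist of the cones satisfying both of the following conditions:

- $M_b(t|\ell)\le\lambda w_b(t)$;
- some $s\in t|\ell$ has $M_b(s|(\ell+2))<M_b(t|\ell)/\lambda$.

Whenever the second condition holds, a uniform leaf enters such a low-weight set with conditional probability at least $1/4$. After the first condition holds, $t$ never enters one. Thus a cone belongs to $2k$ lists with probability at most $D(3/4)^k$, and

$$\sum_\ell\mathbb E|\mathcal B_\ell|\le Cm\log L.$$

Take $W=\lceil C(1+m/L)\log^3L\rceil$ with $C$ large. If this exceeds the permitted range of $W$, then $m\ge L^2/\Lambda$ already. Otherwise, averaging gives an offset $o\in[W/2,W-2]$ such that the levels $\ell_j=jW+o$ satisfy $\sum_j\mathbb E|\mathcal B_{\ell_j}|=O(m\log L/W)$. Their lists have joint entropy

$$O(n\log L+m\log^2L/W)\le D/100 .$$

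Let $\mathcal F_j^1$ be generated by $t|\ell_j$. Let $\mathcal F_j^2$ be generated by $t_j$ and $\mathcal B_{\ell_0},\dots,\mathcal B_{\ell_j}$. Fano's inequality and the chain rule for mutual information give

$$\sum_j\Pr(\tau_2\in t|\ell_j)\le\frac{D/100+n}{W/2}\le\frac n{25}.$$

Independently, $\tau_1\notin t|(\ell_j+1)$ with probability $1/2$.

Lemma 7 therefore gives a collection of triples as in (6), with a common survivor set $\mathcal S$. Writing $\ell=\ell_j$, each triple satisfies

$$\tau_1\in t|\ell\setminus t|(\ell+1),\qquad\tau_2\notin t|\ell,\qquad\mathcal B_\ell(\tau_2)=\mathcal B_\ell(t).$$

**Locating the direction of $u$.** For each triple and each $b\in\mathcal S$, there is a direction $z$ with the following property. If $b$ serves $(t,\{\tau_1,\tau_2,\tau_3\})$ for a leaf $\tau_3\notin t_j$, then the direction $\psi_u$ of $u$ satisfies

$$|z-\psi_u|\le\tfrac1{10}|\psi_b(t)-\psi_u|. \tag{7}$$

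Take $z=\psi_b(s)$, with $s$ chosen as follows, and apply (2).

- If $b\in\mathcal B_\ell(t)$, then $w_b(\tau_2)>0$. Take $s=\tau_2$.
- If the first list condition fails, take $s\in t|\ell$ with $w_b(s)>\lambda w_b(t)$. The product in (2) is $O(1)$.
- If the second condition fails, take $s\in\tau_1|(\ell+2)$ with $w_b(s)\ge w_b(t)/\lambda$. The product is $O(\lambda^{-2})$.

**The distant source.** For each triple and cone, put $r=|z-\psi_b(t)|$. Keep a largest subcollection on which $\lfloor\log_2r\rfloor$ is constant modulo $\lceil10L\rceil$ for each $b\in\mathcal S$, treating $r=0$ as a separate value. This loses a factor $L^{O(m')}$.

Order the remaining triples. Color a pair $a<a'$ by a cone serving triple $a'$ with $\tau_3=t^{(a)}$. Suppose that triples $1,2,3,4$ form a clique of one color, and index that cone's data by the triples. For $a<a'$, the direction of $u$ is $\psi_a$. Hence (7) gives

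$$|z_{a'}-\psi_a|\le r_{a'}/9,\qquad 0<\tfrac{10}{11}r_{a'}\le|\psi_{a'}-\psi_a|\le\tfrac{10}9r_{a'}.$$

Since $\psi_1$ and $\psi_2$ are both within $r_3/9$ of $z_3$, we get $r_3\ge4r_2$.

For leaves, the multiplier in (2) is at most $2^{4L}$. Apply (2) to the pair $(1,2)$ at $s=t^{(4)}$, and to $(3,4)$ at $s=t^{(2)}$. Multiplying cancels the weights:

$$|\psi_4-\psi_1|\,|\psi_3-\psi_2|\le2^{8L}|\psi_2-\psi_1|\,|\psi_4-\psi_3|.$$

Thus $4\le r_3/r_2\le2^{9L}$, contrary to the congruence.

There is therefore no monochromatic four-clique. The elementary multicolor Ramsey bound limits the subcollection to $(m'+1)^{O(m')}$ triples. Comparison with (6) gives $m'\ge cD/\log L$. Substituting $m'=m\Lambda W/D$ yields $m(1+m/L)\ge L^2/\Lambda$, so $m\ge L^{3/2}/\Lambda$. ∎

### C. Proof of the Upper Bound for Every $p$

#### 1) Reduction and notation

Among $p+1$ equally spaced points, some $t_0$ is at distance at least $1/(2p+2)$ from $T$. Consider the arc of half that radius around $t_0$. On it, each $|\sin\pi(t-\tau_i)|$ is a nonnegative combination of the two such functions vanishing at the endpoints. This arc costs $O(1)$ cones.

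On the complementary arc, the substitution $\cot\pi(t-t_0)$ turns $f_T$ into an algebraic polynomial times a fixed positive function. After rescaling, it suffices to factor

$$f(t)=\prod_i(t-\tau_i)^2\quad\text{on }[0,1),$$

for $c\Delta$-separated roots in $[1/4,1/2]$.

A *bag* consists of a finite partition of $[0,1)$, boundedly many *features* $\phi:[0,1)\to[0,1]$, and boundedly many real functions called *coordinates*. Its *monomials* are indicators of parts multiplied by boundedly many factors $\phi$ or $1-\phi$. A *scalar* is a nonnegative combination of monomials. A *square term* is $\Pi\cdot(\gamma-\text{constant})^2$, where $\Pi$ is a monomial and $\gamma$ is a coordinate of the same bag.

The matrix $\Pi\,(1,\gamma)^\top(1,\gamma)$ generates all such terms, as well as $\Pi$. A bag with $k$ parts therefore costs $O(k)$ LMIs of dimension two in (1). The family of bags must be independent of $T$, but the coefficients may depend on $T$.

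Write $g\preceq_0g'$ if $g'-g$ is a scalar. Write $g\preceq g'$ if square terms are also allowed. We use three rules.

1. A pointwise inequality between functions constant on the parts of a bag holds in the sense of $\preceq_0$.
2. A polynomial of bounded degree in the features, with coefficients $O(A)$, lies between $-CA$ and $CA$ in this sense. A product of affine functions of one feature lies between the extreme products of their endpoint values.
3. A relation $\preceq_0$ may be multiplied by a scalar or a square term, after merging bags.

**Proposition 8.** *For every sufficiently large integer $D$, there is a family of bags of total cost $D^2\log^{O(1)}D$, divided among $CD$ indices, with the following property. For any roots in $[0,1)$ separated by $2^{2-D}$, more than half of the indices give*

$$f\succeq_0\sum_c a_cz_c^2,\qquad 0\preceq_0a_c\preceq_0C4^{-D}.$$

*There are at most $3p$ terms, and each $z_c$ is a feature minus a bounded constant. For each index, all possible terms $a_cz_c^2$ come from bags of total cost $\log^{O(1)}D$.*

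Taking $D=L+O(1)$ gives the upper bound $\Lambda L^2$.

#### 2) Proof of Proposition 8

A *level-$j$ cell* is a dyadic interval of length $2^{-j}$. It is *near* $\tau_i$ if it or an adjacent cell contains $\tau_i$. It is *live* if it is near some root. Ancestors of a cell near $\tau_i$ are also near $\tau_i$, and each level has at most $3p$ live cells. Put

$$F_i(j)=\prod_k\max(2^{-j},|\tau_i-\tau_k|)^2,\qquad\text{so that}\qquad 4^{-p}\le\frac{F_i(j+1)}{F_i(j)}\le\frac14.$$

**Hashes.** For binary digits $\epsilon_k(t)$ and independent uniform vectors $v_k\in\mathbb F_2^{\lceil C\log D\rceil}$, let $h_j(t)=\sum_{k\le j}\epsilon_k(t)v_k$. With probability at least $0.9$, each $h_j$ is injective on the live cells of level $j$, for all $j\le D$. There are at most $2^{pD}$ patterns of live cells. By Chernoff's bound, we can fix $CD$ hash sequences so that more than half work for each pattern. These are the indices. Consider one that works.

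Proceed in steps of $g=\lceil C\log\log D\rceil$ levels, rounding $D$ up to a multiple of $g$ at the outset. With $2^{v(j)}$ the largest power of two dividing $j$, put

$$\mathcal C_\ell=\{1\le j\le\ell:\ \ell-j\le8pg\,2^{v(j)}\}.$$

The *state* at level $\ell$ consists of $\epsilon_j$ and the bits of $h_j$, for $j\in\mathcal C_\ell$. These bits have *stamp* $j$. There are $O(g\log^2D)$ state bits. Each bit of the next state is determined by the $g$ new digits and at most one current bit. For a set $S$ of next-state bits, let $S^-$ denote the current bits so required.

For each step, include all bags determined by the last $g$ digits, the next $g$ digits and $O(1)$ other state bits. Their feature is the relative position of $t$ in its level-$(\ell+g)$ cell. This family has the stated cost.

**Tests.** Call a set of state bits *adequate* at level $\ell$ if it distinguishes the live cells and has the following property. Suppose a live cell $c$ is not near $\tau_k$, and its ancestors first cease to be near $\tau_k$ at level $\beta$. Then, for some integer

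$$\beta\le j\le\beta+(\ell-\beta)/(2p),$$

the bits with stamp at most $j$ distinguish $c$ from every level-$j$ cell near $\tau_k$.

An interval of $u$ integers contains a multiple of a power of two exceeding $u/2$. The displayed interval therefore meets $\mathcal C_{\ell+g}\cap\mathcal C_\ell$. By injectivity of the hashes, we can choose sets $S_\ell$ consisting of the last $g$ digits and $O(1)$ other bits, with both $S_\ell$ and $S_{\ell+g}^-$ adequate at level $\ell$.

Let $\chi_c(t)$ indicate agreement with $c$ on $S_\ell$. Let $f_c(t)$ be the value of $f$ at the point of $c$ congruent to $t$ modulo $2^{-\ell}$. Define

$$G_\ell=\sum_{c\text{ live at level }\ell}\chi_cf_c.$$

Then $G_0=f$. Each live cell of level $D$ is near exactly one root, so $G_D$ has the form required by the proposition. It remains to prove $G_0\succeq_0G_D$.

Say that $S$ *excludes* $(k,j)$ at $t$ if its bits with stamp at most $j$ distinguish $t$ from every level-$j$ cell near $\tau_k$. With an empty maximum equal to zero, put

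$$r_{\ell,S}(t)=\min_k\max\{2^{j-\ell}F_k(j):j\le\ell,\ S\text{ excludes }(k,j)\text{ at }t\},\qquad R_\ell=\sum_{|S|\le3p}r_{\ell,S}.$$

Three bits witness each exclusion. Hence $r_{\ell,U}\preceq_0R_\ell$ for every set $U$ of state bits in a bag.

For a nonlive cell $e$ of level $\ell+g$, let $m_e=\prod_k\operatorname{dist}(e,\tau_k)^2$. Let $\mathbb 1_e$ indicate that the $g$ new digits agree with those of $e$. Put

$$P_\ell=\sum_{c\text{ live}}\ \sum_{e\subset c\text{ nonlive}}m_e\chi_c\mathbb 1_e.$$

**First estimate.** We claim that

$$G_\ell-G_{\ell+g}\succeq_0P_\ell-C4^{-g}R_\ell. \tag{8}$$

The nonlive subcells contribute at least $P_\ell$. Consider a live subcell $c'\subset c$ near $\tau_i$. It contributes only where $t$ agrees with $c$ on exactly one of $S_\ell$ and $S_{\ell+g}^-$. Its coefficients are $O(4^{-g}F_i(\ell))$. It suffices to show $r_{\ell,U}\ge F_i(\ell)/C$ there, with $U$ the union of these two sets.

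If $c$ is near $\tau_k$, then $U$ excludes $(k,\ell)$ and $F_k(\ell)\asymp F_i(\ell)$. Otherwise, adequacy gives an excluded pair $(k,j)$ with

$$2^{j-\ell}F_k(j)\ge2^{\beta-\ell}4^{-p(j-\beta)}F_k(\beta)\ge4^{\beta-\ell}F_k(\beta)\ge F_i(\ell)/C.$$

The last step uses $|\tau_i-\tau_k|=O(2^{-\beta})$. This proves (8).

**Second estimate.** Let $J=(g\log D)^{O(1)}$ bound the number of terms in each $R_\ell$. We claim that

$$R_{\ell+g}\preceq_0J(2^{-g}R_\ell+CP_\ell). \tag{9}$$

Fix a set $S$ occurring on the left, and put $U=S^-\cup S_\ell$. If $t$ agrees with no live cell on $U$, then $U$ excludes every $(k,\ell)$. It also retains every exclusion by $S$ at levels up to $\ell$. Hence $r_{\ell+g,S}\le2^{-g}r_{\ell,U}$.

Otherwise, $t$ agrees on $U$ with a live cell $c$. It then agrees on $S$ with the subcell $e\subset c$ selected by its new digits. If $e$ is live, then $r_{\ell+g,S}=0$.

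If $e$ is not live, choose the root $\tau_i$ closest to $e$ among those that $c$ is near. Then $\operatorname{dist}(e,\tau_i)\le2\operatorname{dist}(e,\tau_k)$ for every $k$. Any excluded pair $(i,j)$ has $2^{-j}\le\operatorname{dist}(e,\tau_i)$. Therefore $F_i(j)\le Cm_e$ and $r_{\ell+g,S}\le CP_\ell$. Summing over $S$ proves (9).

Choose the constant in $g$ so that $2^g\ge CJ$. Since $R_0=0$, summing (9) gives $\sum R_\ell\preceq_0CJ\sum P_\ell$. Summing (8) then gives $G_0\succeq_0G_D$. ∎

### D. Proof of the Upper Bounds for Two and Three Sources

#### 1) Folding

A *scale* is a power of $1/16$. Let $[t]_\delta$ denote $t$ rounded down to a multiple of $\delta$. A point is *$\delta$-central* if it is at least $\delta/40$ from all such multiples.

For each root and each scale below one, at most one of the translations $o/272$, $0\le o\le16$, violates centrality. By including all seventeen translations, we may assume that up to three roots are central at any two chosen scales.

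**Lemma 9.** *Let $\tau\in[1/4,3/4]$ be $\delta$-central, with $\delta<1$. Put $\nu=[t]_\delta-[\tau]_\delta$, and let $\theta$ indicate that $\nu\in16\delta\mathbb Z$. There is a scalar $\Xi$ with the following properties.*

*(a) If $P=\prod_{i=1}^k(t-\tau_i)^2$, $k\le 3$, has $\delta$-central roots in the $\delta$-cell of $\tau$, then*
$$P(t)\succeq_0\theta P(t-\nu)+c\delta^{2k-2}\Xi.$$

*(b) We have $c\Xi\preceq_0\nu^2\preceq_0C\Xi$ and $\pm\delta\nu\preceq_0C\Xi$. The indicator that $t$ and $\tau$ differ in a given base-16 digit of weight at least $\delta$ is $\preceq_0C\delta^{-2}\Xi$.*

*(c) Suppose $\tau$ is also $\sigma$-central, with $\delta\le\sigma<1$. Put $\nu'=[t]_\sigma-[\tau]_\sigma$ and $\nu''=\nu-\nu'$. Then $\nu'^2\preceq_0C\Xi$ and $\nu''^2\preceq_0C\Xi$.*

*All bags used have bounded cost. They are indexed by one scale $\rho$ in (a), by $(\rho,\sigma)$ for $\nu'^2$, and by $(\rho,\delta)$ otherwise.*

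*Proof.* Let $I_\delta$ be the $\delta$-cell of $\tau$. For $\delta<\rho<1$, let $I_\rho$ be its $\rho$-cell together with both neighbors. For a function $\Phi$, set $\Phi^\rho(t)=\Phi(t')$ if $t\equiv t'\in I_\rho$ modulo $16\rho$, and zero if there is no such $t'$. Let $\omega_\rho$ indicate the latter case. At scale one, set $\Phi^1=\Phi$ and $\omega_1=0$.

Let $\zeta_\rho$ indicate that $t$ is not congruent to a point of $I_\rho$ modulo $256\rho$. Put $\Xi=\sum_{\delta\le\rho<1}\rho^2\zeta_\rho$. The bag at scale $\rho$ records the index of the $\rho$-cell modulo $256$. Its features give the position within that cell, rounded at $\delta$ or $\sigma$ when needed.

For (a), put $G_\rho=P^\rho+\frac12\rho^{2k}\omega_\rho$, omitting the second term when $\rho=\delta$. Where $\zeta_\rho=0$, we have $G_{16\rho}=G_\rho$. Every other part falls into one of these cases:

- $G_{16\rho}\ge\frac12(14\rho)^{2k}$ and $G_\rho\le(2\rho)^{2k}$;
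- $G_{16\rho}\ge\rho^{2k}$ and $G_\rho=\frac12\rho^{2k}$;
- $\rho=\delta$, $G_{16\rho}\ge(\delta/40)^{2k}$ and $G_\rho=0$.

By rule 2, $G_{16\rho}-G_\rho\succeq_0c\rho^{2k}\zeta_\rho$. Summing proves (a). The same argument for $\nu^2$ proves $\nu^2\succeq_0c\Xi$.

For the upper bounds, telescope the differences $\Phi^{16\rho}-\Phi^\rho$. Each is supported where $\zeta_\rho=1$, and $\Phi^\delta=0$. For $\nu^2$, $\delta\nu$ and $\nu'^2$, the coefficients are $O(\rho^2)$. In the last case this uses centrality, which makes $\nu'$ vanish on $I_\rho$ for $\rho<\sigma/80$.

The function $\nu''^2$ and $\delta^2$ times a digit indicator are periodic. If the period is $16\rho$, start with $\Phi=\Phi^\rho+\Phi\omega_\rho$ and telescope from that scale. The same coefficient bound applies. ∎

#### 2) Two sources

Fix a large constant $K$, and take the least scale $\delta\ge K|\tau_1-\tau_2|$. Lemma 9(a) reduces $f$ to $\theta$ times a polynomial in $x=(t-[t]_\delta)/\delta$, whose roots have constant separation. Apply Proposition 8 with constant $D$. If $\delta\ge1$, apply it without folding. There are $O(L)$ scales, so the total cost is $O(L)$.

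#### 3) Three sources

Put $W=\lceil\sqrt L\rceil$, and call the scales $16^{-jW}$ *coarse*. Only $O(L/W)$ of them are needed. Let $\tau_1,\tau_2$ be the closest pair of roots.

Suppose first that $|\tau_1-\tau_3|\le16^{2W}|\tau_1-\tau_2|$. Fold at the least coarse scale exceeding $K|\tau_1-\tau_3|$, if that scale is below one, and apply Proposition 8 with $D=O(W)$. The total cost is $\Lambda LW$.

Otherwise, let $\delta$ be the least coarse scale at least $K|\tau_1-\tau_2|$. Let $\sigma$ be the greatest coarse scale at most $|\tau_1-\tau_3|/K$. Then $\delta\le\sigma<1$. Define $\theta,\nu,\nu',\nu''$ from $\tau_1$ as in Lemma 9, and define $\mu,\mu',\mu''$ similarly from $\tau_3$. The constant $d=\mu-\nu$ satisfies

$$K/2\le|d|/\sigma\le2K16^W.$$

Below, $c$ and $C$ do not depend on $K$. Put

$$\xi=t-\tau_3-\mu,\qquad F=(t-\nu-\tau_1)^2(t-\nu-\tau_2)^2,\qquad \mathcal R=\nu^2\mu^2+\nu'^2\mu'^2.$$

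Both $\xi$ and $F$ are polynomials in $x=(t-[t]_\delta)/\delta$, with coefficients $O(\delta)$ and $O(\delta^4)$, respectively. Also $\mathcal R\succeq0$, because $\nu^2$ and $\nu'^2$ are scalars.

**Step 1: Isolate the close pair.** Apply Lemma 9 to the pair and multiply by $(t-\tau_3)^2$. This gives

$$f\succeq\big(\theta F+c\delta^2(\nu^2+\nu'^2)\big)(t-\tau_3)^2.$$

Now apply the lemma to $\tau_3$ at scales $\delta$ and $\sigma$, multiplying by the squares $\nu^2$ and $\nu'^2$, respectively. In the remaining products of two squares, treat $\nu^2$ and $\nu'^2$ as scalars. We obtain

$$f\succeq\theta F(t-\tau_3)^2+c\delta^2(\mathcal R+\nu^2\xi^2).$$

Here the digit bound in (b) removes the congruence indicator attached to $\xi^2$.

Expand the first term using

$$t-\tau_3=\mu(1+\xi/d)-\nu\xi/d,\qquad \mu\nu=(\nu\mu^2-\mu\nu^2)/d.$$

Since $\pm\nu\preceq_0C\nu^2/\delta$, and likewise for $\mu$, the terms other than $\theta F(1+\xi/d)^2\mu^2$ are $\succeq-C\delta^4d^{-2}\nu^2(\mu^2+\xi^2)$. For large $K$, it follows that

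$$f\succeq\theta F(1+\xi/d)^2\mu^2+c\delta^2\mathcal R. \tag{10}$$

**Step 2: Choose a common hash index.** Apply Proposition 8 to $F/\delta^4$, in the variable $x$, with $D=5W$.

The roots $\tau_1,\tau_3$ differ among the $2W$ base-16 digits of weights $\sigma,\dots,16^{2W-1}\sigma$. Attach to each index of the proposition four parities of the bits in these digits. Random choice and Chernoff's bound allow us to separate every pair of distinct digit strings at more than half of the indices.

Some index $i$ therefore works for both purposes. Let $e$ indicate agreement with $\tau_1$ on its four parities. Then $e(\tau_1)=1$ and $e(\tau_3)=0$.

A parity can disagree only if one of its digits disagrees. This inequality holds in the sense of $\preceq_0$, using bags that contain a partial parity and the next digit. Lemma 9(b) at scale $\sigma$ gives

$$e\preceq_0CW\sigma^{-2}\mu'^2,\qquad 1-e\preceq_0CW\sigma^{-2}\nu'^2. \tag{11}$$

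**Step 3: Bound products of squares.** Put $\mathcal E=e\nu^2+(1-e)\mu^2$. If $z$ is a feature minus a bounded constant, then

$$z^2\mu^2\succeq\tfrac12d^2ez^2-C\frac{|d|}{\sigma}\mathcal E. \tag{12}$$

On $e=0$, use $z^2\succeq_0-C$. On $e=1$, expand $\mu=d+\nu$ and put $z'=\nu/\sigma$. The cross term is $2d\sigma z\cdot zz'$, and

$$C(z^2+z'^2)\pm2z\cdot zz'=\tfrac12(C\pm z)(z+z')^2+\tfrac12(C\mp z)(z-z')^2\succeq0.$$

Together with $z^2\nu^2\succeq-C\nu^2$, this proves (12) for large $K$.

Apply (12) with $z=\nu''/\sigma$, and use $\nu''^2\preceq_0C\nu^2$. This gives

$$e\nu''^2\preceq Cd^{-2}\nu^2\mu^2+C(\sigma/|d|)\mathcal E.$$

By symmetry, the same bound holds for $(1-e)\mu''^2$. Combine these bounds with (11), with $\nu^2\preceq2\nu'^2+2\nu''^2$, and with its counterpart for $\mu$. For large $K$, the multiple of $\mathcal E$ on the right can be absorbed. Hence

$$\mathcal E\preceq CW\sigma^{-2}\mathcal R. \tag{13}$$

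**Step 4: Complete the certificate.** By Proposition 8, the first term of (10) is a scalar times $\mu^2$, plus at most six terms $az^2\mu^2$ with $0\preceq_0a\preceq_0C\delta^44^{-5W}$. By (12) and (13), each of these terms is

$$\succeq-CKW\,16^W4^{-5W}\delta^4\sigma^{-2}\mathcal R.$$

Since $\delta\le\sigma$, the second term of (10) absorbs them for large $W$. Thus $f\succeq0$.

**Step 5: Count the cones.** The table lists all the bags, over all configurations of the roots.

| Use | Indices | Total cost |
|---|---|---|
| Lemma 9 and its multiples in Steps 1 and 3 | $(\rho,\delta)$ or $(\rho,\sigma)$ | $O(L^2/W)$ |
| Scalars of Proposition 8, times $\mu^2$ | $\delta$, $i$, a level below $5W$ | $\Lambda LW$ |
| Partial parities, times $\nu'^2$ or $\mu'^2$ | $\sigma$, $i$, one of $2W$ digits | $O(LW)$ |
| Remaining relations in Steps 3 and 4 | $\delta$, $\sigma$, $i$ | $\Lambda L^2/W$ |

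Their sum is $\Lambda L^{3/2}$. Lemma 1 completes the proof of Theorem 2. ∎
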